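# A Discriminant Argument for Parallel Variable Distribution in Total Least Squares

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short, direct proof is given of the convergence theorem of Guo and Renaut for parallel variable distribution applied to total least squares. For bounded iterates, every accumulation point is stationary with positive semidefinite block Hessians, and the iterates converge if the augmented matrix has distinct singular values. Both facts follow from the discriminant of one scalar quadratic. Like the original proof, ours requires the global update to be at least as good as each local solution. The original statement omits this condition, and three examples show that strict descent cannot replace it.

KEY WORDS: Total least squares, Variable distribution, Rayleigh quotient.

AMS(MOS) subject classification: 65F20, 65F15, 90C26

## 1. Introduction

Total least squares (TLS) fits a linear model $Ax\approx b$, with $A\in R^{m\times n}$ and $m>n$, when all the data are subject to error [1, 2]. In the generic case its solution minimizes

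$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\frac{v(x)^TC\,v(x)}{\|v(x)\|^2},\qquad C=[A,b]^T[A,b],\quad v(x)=\begin{pmatrix}x\\-1\end{pmatrix}. \tag{1.1}$$

Guo and Renaut [3] minimize $\phi$ by the parallel variable distribution (PVD) technique of Ferris and Mangasarian [4]. Their main result is Theorem 3.3 of [3], and theirs is the only earlier proof of it known to us. It compares iterates along a convergent subsequence to show, by contradiction, that an accumulation point is a minimizer in each block. It then uses the optimality conditions and the characterization of the stationary points of a Rayleigh quotient [5]. Two further arguments by contradiction give uniqueness of the accumulation point and convergence.

Here we shift $C$ by the limit $\lambda$ of the objective values and show directly that $(C-\lambda I)v(x^{(k)})\to0$ along the whole sequence of iterates, assumed bounded. The conclusions are read off from this. No subsequence comparison, compactness argument or lemma on Rayleigh quotients is needed, and the same estimate yields a rate.

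The tools are classical. Replacing a quotient by a shifted difference is the device of Dinkelbach [6], and the discriminant step is the usual proof of the Cauchy–Schwarz inequality. Relating the residual to the decrease of the Rayleigh quotient is familiar from coordinate relaxation for eigenvalue problems [7, 8]; for block and domain decomposition methods see [9, 10].

The variables are divided into $p$ blocks, and $V_i\subset R^n$ is the span of the coordinate vectors $e_j$ in block $i$. The Hessian with respect to that block is $\nabla_i^2\phi$. We identify a direction $h\in R^n$ with $(h^T,0)^T\in R^{n+1}$, so that $v(x+h)=v(x)+h$.

Section 2 recalls the algorithm and Section 3 contains the proof. Section 4, on which the proof does not depend, examines the condition on the global update. Conclusions are drawn in Section 5.

## 2. Algorithms

### 2.1. Local Problems

At the current point $x$, processor $i$ computes

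$$Y_i=x+d_i\in\operatorname*{argmin}_{y\in x+V_i}\phi(y). \tag{2.1}$$

### 2.2. Global Update

With $d=\sum_i d_i$, the four updates listed in [3] are the following.

- **Block Jacobi (BJ):** $x+d$.
- **Convex update:** $x+\sum_i\alpha_id_i$, with positive weights of sum one, normally $1/p$.
- **Line search ($S_1$):** a minimizer of $\phi$ on $x+\operatorname{span}\{d\}$.
- **$p$-dimensional update ($S_p$):** a minimizer of $\phi$ on $x+\operatorname{span}\{d_1,\dots,d_p\}$.

The experiments in [3] also use a selection rule, Sel, which takes the best of the $Y_i$, the BJ point and the convex update.

### 2.3. Algorithm

**Algorithm 1.** (PVDTLS [3]) Given $x^{(0)}$, for $k=0,1,\dots$:

1. **Parallelization:** solve (2.1) at $x^{(k)}$ to obtain $Y_1^{(k)},\dots,Y_p^{(k)}$.
2. **Synchronization:** form $x^{(k+1)}$ with $\phi(x^{(k+1)})\le\phi(x^{(k)})$.

As in [3], the analysis concerns an infinite run in which the required minimizers exist. The descent in [3] is strict, while we allow equality. We call a run *synchronized* if

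$$\phi(x^{(k+1)})\le\phi(Y_i^{(k)})\qquad\text{for all } i \text{ and } k. \tag{2.2}$$

**Remark 2.1.** Condition (2.2) is not stated in Theorem 3.3 of [3], but its proof uses it, as the second inequality in the chain following (3.20). It holds for $S_p$ and Sel, because each $Y_i$ is among their candidates. For the other three updates, statement 2 of the theorem is false without it, as Section 4 shows. Any update can be made to satisfy (2.2) by accepting the best $Y_i$ whenever that point is better.

## 3. Convergence analysis

A two-variable example shows what (2.2) excludes. Take one variable per block and

$$C=\begin{bmatrix}17&-10&-3\\-10&17&-6\\-3&-6&25\end{bmatrix},\qquad \bar x=(1,0). \tag{3.1}$$

Then

$$\phi(s,0)=16+\frac{(s+3)^2}{1+s^2},\qquad \phi(1,s)=16+\frac{(s-4)^2}{2+s^2}, \tag{3.2}$$

so the combined direction at $\bar x$ is $\bar d=(-4,4)$, and

$$\phi(\bar x+\alpha\bar d)=24+\frac{96\alpha^2}{1+\|\bar x+\alpha\bar d\|^2}. \tag{3.3}$$

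Each processor lowers the objective from 24 to 16. Yet the line search stays at $\bar x$, where $\nabla\phi(\bar x)=(-4,-4)$.

### 3.1. Convergence Proof

**Theorem 3.1.** (Guo and Renaut [3], with (2.2) made explicit) *Let $\{x^{(k)}\}$ be a run of Algorithm 1.*

1. *The values $\phi(x^{(k)})$ converge to a limit $\lambda$.*
2. *If the run is synchronized and bounded, every accumulation point $x^*$ satisfies $\nabla\phi(x^*)=0$ and $\nabla_i^2\phi(x^*)\ge0$ for $i=1,\dots,p$.*
3. *If, in addition, the singular values of $[A,b]$ are distinct, then $\{x^{(k)}\}$ converges.*

**Proof:**

**1.** The values are nonincreasing and nonnegative.

**2.** Put $M=C-\lambda I$ and $v_k=v(x^{(k)})$. By (1.1),

$$v(x)^TMv(x)=(\phi(x)-\lambda)(1+\|x\|^2), \tag{3.4}$$

so boundedness gives $\varepsilon_k:=v_k^TMv_k\to0$. Let $h\in V_i$. By (2.1) and (2.2), $\phi(x^{(k)}+th)\ge\phi(x^{(k+1)})\ge\lambda$, so (3.4) gives

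$$\varepsilon_k+2t\,h^TMv_k+t^2\,h^TMh\ \ge\ 0\qquad\text{for all real }t.$$

A nonnegative quadratic has nonnegative leading coefficient and nonpositive discriminant:

$$h^TMh\ge0,\qquad (h^TMv_k)^2\le\varepsilon_k\,h^TMh. \tag{3.5}$$

Taking $h=e_1,\dots,e_n$ shows that the first $n$ entries of $Mv_k$ are $O(\sqrt{\varepsilon_k})$. So is the last, which equals $\sum_{j\le n}(v_k)_j(Mv_k)_j-\varepsilon_k$. Thus

$$Mv_k=O(\sqrt{\varepsilon_k})\to0. \tag{3.6}$$

In particular $Mv(x^*)=0$, and (3.4) becomes, for every $h\in R^n$,

$$\phi(x^*+h)=\lambda+\frac{h^TMh}{1+\|x^*+h\|^2}=\lambda+\frac{h^TMh}{1+\|x^*\|^2}+O(\|h\|^3).$$

There is no linear term, and the quadratic term is nonnegative on each $V_i$ by (3.5).

**3.** The kernel of $M$ is now spanned by a single vector $w$, possibly zero. Since $M$ is invertible on $w^\perp$, (3.6) gives $v_k=t_kw+O(\sqrt{\varepsilon_k})$ for some scalars $t_k$. The last entry reads $t_kw_{n+1}=-1+O(\sqrt{\varepsilon_k})$. Hence $w_{n+1}\neq0$ and

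$$v_k=-w/w_{n+1}+O(\sqrt{\varepsilon_k}). \tag{3.7}$$

$\square$

**Remark 3.1.** The proof applies unchanged to overlapping blocks. Statement 3 uses only $\dim\ker M\le1$, so singular values other than $\sqrt\lambda$ may be repeated.

### 3.2. Rate of Convergence

Linear convergence is observed numerically in Section 5.1 of [3]. It follows from the same estimate, by the standard combination of a decrease inequality with an error bound [11].

**Corollary 3.2.** *For a bounded synchronized run, let $\delta_k=\phi(x^{(k)})-\lambda$. There is $q\in(0,1)$ with $\delta_{k+1}\le q\delta_k$ for all large $k$. If the singular values of $[A,b]$ are distinct, then also $\|x^{(k)}-x^*\|=O(q^{k/2})$, where $x^*$ is the limit.*

**Proof:** The derivation of (3.6) remains valid with the shift $\phi(x^{(k+1)})$ in place of $\lambda$. This replaces $M$ by the uniformly bounded matrices $M-\delta_{k+1}I$, and $\varepsilon_k$ by $(\delta_k-\delta_{k+1})\|v_k\|^2$. Hence $\|Mv_k-\delta_{k+1}v_k\|^2=O(\delta_k-\delta_{k+1})$. With $M^\dagger$ the pseudoinverse, there is therefore a constant $c\ge1$ such that

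$$\delta_k\le\varepsilon_k=(Mv_k)^TM^\dagger(Mv_k)\le c(\delta_k-\delta_{k+1})+c\,\delta_k^2 .$$

Once $c\delta_k\le1/2$, this is the first claim with $q=1-1/(2c)$. The second follows from (3.7). $\square$

## 4. Counterexamples

For each of the BJ, convex and $S_1$ updates we give a bounded run with strictly decreasing objective values and a nonstationary accumulation point. Throughout, $n=p=2$. Every positive semidefinite $3\times3$ matrix $C$ comes from some $[A,b]$ with $m=3$. Differentiating (1.1) shows that a minimizer $y$ in the variable $y_j$ satisfies

$$(Cv(y))_j=\phi(y)\,y_j. \tag{4.1}$$

### Example 1. Block Jacobi

Let

$$\phi(x)=\frac{4(x_1-x_2)^2+(x_1+x_2-1)^2}{1+\|x\|^2},$$

for which $C$ has eigenvalues $8,3,0$. Write $s(t)$ for the optimal value of one variable when the other equals $t$. Since

$$\phi(t,-1)=\phi(-1,t)=3+\frac{2(t+1)^2}{2+t^2}, \tag{4.2}$$

we have $s(-1)=-1$. For $t>1/2$, the infimum $\mu$ of $\phi(\cdot,t)$ satisfies

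$$0\le\mu\le\phi(t,t)=\frac{(2t-1)^2}{1+2t^2}<2-\frac1t .$$

It is attained, because $\phi(\cdot,t)$ tends to 5 at infinity. By (4.1), $s(t)=(3t+1)/(5-\mu)$, and so $1/2<s(t)<t$.

From $x^{(0)}=(-1,1)$, the BJ iterates are therefore alternately $(-1,t_k)$ and $(t_k,-1)$, with $t_k$ strictly decreasing in $(1/2,1]$. The function (4.2) has positive derivative on $[1/2,1]$. Thus the objective decreases strictly, there are two accumulation points, and neither is stationary. The conclusions of statements 2 and 3 both fail.

### Example 2. Convex update

Take weights $1/2$ and

$$\phi(x)=\frac{6(x_1+x_2)^2+5}{1+\|x\|^2}=6+\frac{12x_1x_2-1}{1+\|x\|^2},$$

for which $C$ has eigenvalues $12,5,0$. For $t>0$, differentiation shows that $\phi(\cdot,t)$ is minimized at $-\sigma$, where $\sigma$ is the positive root of $P(\sigma)=\sigma^2+\sigma/(6t)-1-t^2$. If $1/4<t<1/3$, then

$$P(t+\tfrac12)=\frac{(3t-1)(4t-1)}{12t}<0<8t^2-\tfrac12=P(3t).$$

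Hence $t'=(\sigma-t)/2$ satisfies $1/4<t'<t$. By symmetry the update maps $\pm(t,t)$ to $\mp(t',t')$.

From $x^{(0)}=(0.3,0.3)$ we obtain $x^{(k)}=(-1)^k(t_k,t_k)$, with $t_k$ strictly decreasing and greater than $1/4$. The function $\phi(t,t)=12-7/(1+2t^2)$ is even and has positive derivative for $t>0$. Again the objective decreases strictly and there are two accumulation points, neither stationary.

### Example 3. Line search

We perturb the stalled point $\bar x$ of (3.1) to obtain strict descent. The matrix $C$ there is positive definite by diagonal dominance.

Each function in (3.2) and (3.3) has a unique minimizer, with positive second derivative and with value below the limit at infinity. These properties persist when the line is perturbed slightly. By the implicit function theorem, the local solutions $z_1(x_2)$ and $z_2(x_1)$, the direction $d(x)=z-x$ and the optimal step $\alpha(x)$ are smooth near $\bar x$, with $\alpha(\bar x)=0$.

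By (4.1),

$$(17-\phi(z_1,x_2))z_1=10x_2-3,\qquad (17-\phi(x_1,z_2))z_2=10x_1-6 .$$

Differentiating at $\bar x$, with $\nabla\phi(-3,0)=(0,36/5)$ and $\nabla\phi(1,4)=(-4,0)$, gives $z_1'=-58/5$ and $z_2'=-6$.

Let a dot denote the derivative at $\bar x$ along $\bar d=(-4,4)$. Then $\dot d=(-212/5,\,20)$ and $\nabla\phi(\bar x)^T\dot d=448/5$. Also $\bar d^T\nabla^2\phi(\bar x)\bar d=96$ by (3.3). Differentiating the identity $\nabla\phi(x+\alpha(x)d(x))^Td(x)=0$ yields

$$96(1+\dot\alpha)+\tfrac{448}{5}=0,\qquad\text{so}\qquad 1+\dot\alpha=-\tfrac{14}{15}.$$

For $x^+=x+\alpha(x)d(x)$, the mean value theorem gives

$$\alpha(x^+)=\bigl(1+\nabla\alpha(\xi)^Td(x)\bigr)\,\alpha(x)$$

with $\xi$ between $x$ and $x^+$. The factor tends to $-14/15$ as $x\to\bar x$. Choose a closed ball of radius $r>0$ about $\bar x$ on which this factor lies in $[-0.95,-0.9]$, $\|d\|\le6$ and $\nabla\phi\ne0$. Since $\dot\alpha\neq0$, there is $x^{(0)}$ with

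$$\alpha(x^{(0)})\ne0,\qquad \|x^{(0)}-\bar x\|+120\,|\alpha(x^{(0)})|<r .$$

By induction the iterates stay in the ball and $0<|\alpha(x^{(k)})|\le0.95^k|\alpha(x^{(0)})|$. Each step decreases $\phi$ strictly, because the unique optimal step is nonzero. The step lengths are summable, so the iterates converge to a point of the ball, which is not stationary.

## 5. Conclusion

For bounded runs whose global update is no worse than each local solution, the convergence theorem for PVDTLS reduces to the discriminant inequality (3.5). The same inequality shows that the objective values of such runs converge linearly. As in [3], the limit need not be the global minimum. The condition on the update is automatic for $S_p$ and Sel, while strict descent alone is insufficient for the BJ, convex and $S_1$ updates.
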